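# A Sharp Stability Threshold for Hessian Imitation on Linear Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of LEHI, an Adam-type method of Zhu et al. that scales its steps using the gradient of an auxiliary loss, is analyzed for noiseless linear least squares. Each iteration uses one sample for both gradients, so the squared auxiliary gradient is exactly the diagonal of the sample Hessian. For every sufficiently small $\delta=1-\beta_2$, a strongly convex problem with four distinct data points and condition number $\Theta(\delta^{-3})$ is constructed on which LEHI diverges exponentially for every constant learning rate, almost surely and from almost every initial point. A matching convergence theorem is also proved. At any sufficiently small learning rate $\alpha$, the least condition number at which LEHI can fail is $\Theta((\alpha+\delta)/\delta^3)$. In particular, reducing the learning rate can turn linear convergence into exponential divergence. The results assume bounded dimension, bounded features with mean squares at least one, $\epsilon\le1$, and $\beta_1$ bounded away from one.

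## 1 Introduction

Adam [6] scales each step using a running average of squared gradient components. Zhu et al. [15] point out that these squares need not resemble second derivatives. Their method, LEHI, replaces them with the squared gradient components of an auxiliary loss chosen to imitate the Hessian. They report stable behavior over a wide range of learning rates, and they state a convergence guarantee under the assumption that the gradient estimates remain bounded in every run.

That assumption leaves open whether the method is stable. The natural first test is linear least squares with labels that can be fitted exactly. There the Gauss–Newton approximation behind LEHI has no error, the imitation of the Hessian diagonal is exact, and every stochastic gradient vanishes at the solution. The plain stochastic gradient method converges linearly on any such problem once its learning rate is small enough. One may ask how much of this guarantee carries over to LEHI.

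### 1.1 Contributions

We answer this question up to constant factors. We consider one sample per iteration, shared by the two gradients, on problems of bounded dimension whose features are bounded and have mean squares at least one. We take $\epsilon\le1$, $\beta_1$ bounded away from one, and $\delta=1-\beta_2$ sufficiently small.

For every sufficiently small learning rate $\alpha$, we show that the least condition number at which LEHI can fail is of order
$$\frac{\alpha+\delta}{\delta^3}.$$
Below a constant multiple of this value, LEHI converges linearly on every problem in the class. At a larger multiple, it diverges exponentially on an explicit problem in four variables. A single problem with condition number $\Theta(\delta^{-3})$ defeats all constant learning rates, large and small. Thus, in this regime, handling condition number $\kappa$ requires a memory $1/\delta$ of order $\kappa^{1/3}$ at the best learning rate, and of order $\kappa^{1/2}$ as the learning rate tends to zero. We also show that nonconvergence persists for every continuously differentiable auxiliary loss whose imitation is exact at a perfect fit and accurate to a fixed factor elsewhere.

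Earlier work is discussed in §2. The example and the theorems appear in §3, their consequences for tuning in §4, and concluding remarks in §5. The theorems are proved in the appendices.

## 2 Literature Review

Reddi et al. [8] showed that Adam can fail on convex problems. Shi et al. [11] and Zhang et al. [13] established, for RMSprop and Adam respectively, a problem-dependent transition from divergence to convergence as $\beta_2$ increases. The sufficient threshold in [13] depends on the number of component functions and is not shown to be necessary. Kim [5] shows that a long memory can itself slow Adam down. The guarantee stated in [15] is modeled on the bounded-gradient analysis of Défossez et al. [2]. Dependence between a gradient and its own scaling is a known source of bias, and it motivates AdaShift [14] and ADOPT [12]. These analyses do not give a stability threshold for LEHI. Indeed, Adam has bounded steps when $\beta_1<\beta_2$, so its iterates cannot grow exponentially.

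The closest precedent comes from adaptive filtering. If one formally sets $\beta_1=\beta_2=\epsilon=0$, then LEHI on least squares becomes the signed-regressor LMS algorithm. Sethares et al. [10] showed by averaging that this algorithm can be exponentially unstable; see Rupp [9] for related instabilities. The possibility that a sample-dependent scaling destabilizes least squares is therefore classical. To our knowledge, the matching bounds in terms of memory, condition number, and learning rate are new, as is the resulting minimum stable learning rate for LEHI.

Our proofs borrow several standard devices. Growth rates are computed as time averages of a normalized state, following Khasminskii [4]. The convergence proof uses a perturbed Lyapunov function [7] and the usual shifted iterate for momentum [3]. Its perturbation is evaluated at a proximal point, in the spirit of [1].

## 3 Stability Analysis

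We begin by stating LEHI for a prediction function $p$, a loss $\ell$, an auxiliary loss $z$, and a finite dataset $\{(x_j,y_j)\}$ with a fixed sampling distribution. Squares, roots, and quotients of vectors are componentwise. Both gradients use the same sample, in keeping with the shared Jacobian described in [15, §3.3].

**Algorithm 1** (LEHI [15], with one sample per iteration)

Given $w_1$, $0\le\beta_1<\beta_2<1$, $\alpha>0$, and $\epsilon>0$, set $m_0=\tilde v_0=0$. For $k=1,2,\dots$:

1. Draw $j_k$ independently of the past.
2. Set $g_k=\nabla_w\ell(p(w_k,x_{j_k}),y_{j_k})$ and $\tilde g_k=\nabla_wz(p(w_k,x_{j_k}),y_{j_k})$.
3. Set $m_k=\beta_1m_{k-1}+g_k$ and $\tilde v_k=\beta_2\tilde v_{k-1}+\tilde g_k^2$.
4. Set $\alpha_k=\alpha(1-\beta_1)\sqrt{(1-\beta_2^k)/(1-\beta_2)}$.
5. Set $w_{k+1}=w_k-\alpha_km_k/\sqrt{\epsilon+\tilde v_k}$.

With $\delta:=1-\beta_2$, $\bar m_k:=(1-\beta_1)m_k$, and $V_k:=\delta(\epsilon+\tilde v_k)/(1-\beta_2^k)$, the iteration reads
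$$\bar m_k=\beta_1\bar m_{k-1}+(1-\beta_1)g_k,\qquad w_{k+1}=w_k-\alpha\operatorname{diag}(V_k)^{-1/2}\bar m_k.\tag{1}$$
Each entry of $V_k$ is a weighted average of the corresponding entries of $\tilde g_1^2,\dots,\tilde g_k^2$, plus a number in $[\delta\epsilon,\epsilon]$. Running LEHI with a *schedule* $\{\eta_k\}$ means replacing $\alpha$ by $\eta_k$ in (1). We write $\mathbb E_k$ for expectation conditioned on $j_1,\dots,j_{k-1}$.

### 3.1 Least-Squares Objective Function

Let $p(w,x)=x^Tw$ and $\ell(p,y)=\frac12(p-y)^2$. Except in Theorem 3.3, we use the auxiliary loss $z(p,y)=p$ prescribed in [15, Appendix A.1]. If $y_j=x_j^Tw_*$ for all $j$, then
$$g_k=x_{j_k}x_{j_k}^T(w_k-w_*)\quad\text{and}\quad\tilde g_k=x_{j_k}.$$
Hence $\tilde g_k^2$ is the diagonal of the sample Hessian. It does not depend on $w_k$, so (1) is a linear recursion with random coefficients.

The objective is $f(w)=\frac12(w-w_*)^TH(w-w_*)$, where $H:=\mathbb E[x_{j_1}x_{j_1}^T]$. Let $\mathcal P(d,\Lambda)$ be the class of such problems in at most $d$ variables for which
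$$\|x_j\|_\infty\le\Lambda\ \text{ for all } j,\qquad H_{ii}\ge1\ \text{ for all } i,\qquad H\succ0.$$
The condition number is $\kappa:=\lambda_{\max}(H)/\lambda_{\min}(H)$.

### 3.2 A Four-Point Problem

For constants $L$ and $\gamma_0$ chosen in Appendix A, let $\gamma:=\gamma_0\delta$. The problem $P(\delta,\lambda)$ has all labels equal to zero, so $w_*=0$, and it has the following inputs.

| Input | Probability |
|---|---|
| $x_1=(1,1,1,1)$ | $\lambda$ |
| $x_2=-(2,2,2+\gamma,2+\gamma)$ | $\lambda$ |
| $x_3=L(2,-2,1,-1)$ | $\frac12-\lambda$ |
| $x_4=L(2,-2,-1,1)$ | $\frac12-\lambda$ |

For rational $\lambda$, this is uniform sampling from a dataset with repeated rows. The inputs are linearly independent, so any other labels give a translate of the same problem.

The idea is as follows. The rare inputs $x_1$ and $x_2$ span lines that meet at an angle of order $\gamma$. Drawing either input changes the scaling by an amount of order $\delta$, which rotates the resulting step. The two rotations differ, and when $\gamma_0$ is small they reverse the order of the two lines. The mean update then points uphill along a direction of curvature $\Theta(\lambda\delta^2)$. This effect persists as long as the rare residuals, which relax at rate about $\alpha\lambda$, do not relax faster than the scaling forgets, that is, as long as $\alpha\lambda\lesssim\delta$. The frequent inputs $x_3$ and $x_4$ make large learning rates unstable as well.

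### 3.3 Theorems

Our first theorem makes this description precise. It is proved in Appendix A.

**Theorem 3.1.** *For each $\bar\beta\in[0,1)$, there are positive constants $L,\gamma_0,\lambda_0,c,C$ and $\alpha_0\in(0,1)$, depending only on $\bar\beta$, with the following property. Suppose that $0<\delta\le\lambda\le\lambda_0$, $\beta_2=1-\delta$, $\beta_1\in[0,\bar\beta]$, and $\epsilon\in(0,1]$. Then $P(\delta,\lambda)$ belongs to $\mathcal P(4,2L)$ and has $c\le\lambda\delta^2\kappa\le C$. Moreover, for Lebesgue-almost every $w_1$, LEHI behaves as follows on this problem.*

*(a) Let $\{\eta_k\}$ be a positive nonincreasing schedule, fixed in advance and possibly constant, and put $t_k:=\sum_{l<k}\eta_l$. If $\eta_1\le\alpha_0$, $\lim_k\eta_k\le\delta/\lambda$, and $t_k/\log k\to\infty$, then*
$$\liminf_{k\to\infty}\frac{\log\|w_k-w_*\|_2}{t_k}\ge\frac c\kappa\quad\text{almost surely}.$$

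*(b) For any fixed constant learning rate $\alpha\ge\alpha_0$, one has $\liminf_kk^{-1}\log\|w_k-w_*\|_2\ge1$ almost surely.*

*In particular, $P(\delta,\delta)$ has $\kappa=\Theta(\delta^{-3})$, and every constant learning rate $\alpha>0$ falls under (a) or (b).*

Theorem 3.1 does not contradict [15, Theorem 3.2], whose bounded-gradient assumption fails in these runs. It shows that this assumption cannot be dropped, even for strongly convex quadratics with exact imitation.

The next theorem, proved in Appendix B, shows that the conditioning of the example is the best possible up to a constant factor.

**Theorem 3.2.** *For each $d\in\mathbb N$, $\Lambda\ge1$, and $\bar\beta\in[0,1)$, there are positive constants $\bar\alpha,\bar\delta,c$ with the following property. Suppose that $\alpha\in(0,\bar\alpha]$, $\delta=1-\beta_2\in(0,\bar\delta]$, $\beta_1\in[0,\bar\beta]$, and $\epsilon\in(0,1]$. If a problem in $\mathcal P(d,\Lambda)$ has*
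$$\kappa\le c\,\frac{\alpha+\delta}{\delta^3},$$
*then, from every $w_1$, LEHI yields*
$$\limsup_{k\to\infty}\frac1k\log\|w_k-w_*\|_2\le-\frac{c\alpha}\kappa\quad\text{almost surely}.$$

Zhu et al. suggest that further gains may come from other auxiliary losses. Our last theorem, also proved in Appendix A, limits what this freedom can achieve while the Hessian is still being imitated.

**Theorem 3.3.** *For each $\bar\beta\in[0,1)$ and $\chi\ge1$, the constants $L,\gamma_0,\lambda_0$ can be chosen so that the following holds for all $\delta=1-\beta_2\in(0,\lambda_0]$, $\beta_1\in[0,\bar\beta]$, $\epsilon\in(0,1]$, and $\alpha>0$. Let $z$ be any auxiliary loss for which $v(p):=\partial_pz(p,0)$ is continuous, $v(0)^2=1$, and $\chi^{-1}\le v(p)^2\le\chi$ for all $p$. Then there is a nonempty open cone of initial points from which LEHI on $P(\delta,\delta)$ has $\mathbb P[w_k\to w_*]=0$.*

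## 4 Consequences for Tuning

Fix $\beta_1\le\bar\beta<1$, $\epsilon\in(0,1]$, $d\ge4$, and $\Lambda\ge2L$, with $L$ from Theorem 3.1. Let $\kappa_*(\alpha,\delta)$ be the infimum of the condition numbers of those problems in $\mathcal P(d,\Lambda)$ on which $\mathbb P[w_k\to w_*]<1$ for some $w_1$. Constants in this section depend only on $(d,\Lambda,\bar\beta)$, and we may assume that $\bar\alpha\le\alpha_0$.

**Corollary 4.1.** *For all sufficiently small $\delta$, one has*
$$\kappa_*(\alpha,\delta)=\Theta\left(\frac{\alpha+\delta}{\delta^3}\right)\ \text{ uniformly in }\alpha\in(0,\bar\alpha],\qquad\text{and}\qquad\sup_{\alpha>0}\kappa_*(\alpha,\delta)=\Theta(\delta^{-3}).$$

*Proof.* Theorem 3.2 gives both lower bounds. The upper bounds follow from Theorem 3.1 with $\lambda=\min\{\lambda_0,\delta/\alpha\}$ and with $\lambda=\delta$, respectively. ∎

Between the scales $\delta^{-2}$ and $\delta^{-3}$, a learning rate can therefore be too small for stability.

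**Corollary 4.2.** *There is a constant $C$ such that, for all sufficiently small $\delta$, LEHI on $P(\delta,\sqrt\delta)$ behaves as follows, almost surely and from almost every initial point.*

- *It diverges exponentially if $\alpha\le\sqrt\delta$.*
- *It converges linearly if $C\sqrt\delta\le\alpha\le\bar\alpha$.*
- *It diverges under each schedule $\eta_k=\alpha k^{-s}$ with $\alpha\le\bar\alpha$ and $0<s<1$.*

*Proof.* This problem has $\kappa=\Theta(\delta^{-5/2})$. Apply Theorems 3.1(a) and 3.2. ∎

The failure at small learning rates depends on sharing the sample. Suppose that $\beta_1=0$ and that $\tilde g_k$ is computed from an independent sample. The entries of $V_k$ lie in $[\delta\epsilon,\Lambda^2+1]$. Expanding $f(w_{k+1})$ and conditioning on the past and on $V_k$ gives
$$\mathbb E[f(w_{k+1})]\le\left(1-\frac{c\alpha}\kappa+\frac{C\alpha^2}{\delta\epsilon}\right)\mathbb E[f(w_k)].$$
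This variant converges on every problem in the class once $\alpha$ is small enough.

## 5 Conclusion

We have determined, up to constant factors, the condition number at which single-sample LEHI can lose stability on noiseless least squares, under the assumptions of §3. Exact imitation of the Hessian diagonal does not ensure that any constant learning rate works, and decaying the learning rate can destroy convergence.

The constants have not been optimized. The results describe the scaling as $\beta_2\to1$ and do not give a numerical threshold at a default value such as $0.999$. The sharp dependence on dimension and minibatch size remains open, as does the regime in which $\beta_1$ tends to one together with $\beta_2$.

## A Proofs of Theorems 3.1 and 3.3

In both appendices, $\beta:=\beta_1$, unmarked norms are Euclidean or spectral, and new symbols are local to the appendix.

We prove the two theorems together. Thus $\tilde g_k=v(p_k)x_{j_k}$, where $p_k:=x_{j_k}^Tw_k$ and $\chi^{-1}\le v^2\le\chi$. Theorem 3.1 concerns the case $v\equiv1$ and $\chi=1$. Set
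$$\alpha_0:=\frac{1-\bar\beta}{104\sqrt\chi}\qquad\text{and}\qquad L:=\frac{6000\chi}{(1-\bar\beta)^2},$$
and suppose that $\gamma_0\le1$ and $\lambda_0\le(1-\bar\beta)/4$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $(\bar\beta,\chi)$. They do not involve $\gamma_0$ or $\lambda_0$ until these are fixed at the end of the proof of Lemma A.2.

In every input, the first two entries have equal squares, as do the last two. Hence
$$\operatorname{diag}(V_k)^{-1/2}=\operatorname{diag}(D_{k,1},D_{k,1},D_{k,2},D_{k,2}).$$
All squared entries lie in $[1,4L^2]$, and the first is at most four times the third. On every sample path, therefore,
$$\frac1{3L\sqrt\chi}\le D_{k,i}\le\sqrt\chi\qquad\text{and}\qquad D_{k,2}\le2D_{k,1}.\tag{2}$$

The inputs $x_1,x_2$ are orthogonal to $x_3,x_4$ in the inner product defined by any such scaling. Define $r_k,r_k',\pi_k,\pi_k'\in\mathbb R^2$ by
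$$r_k=(x_1^Tw_k,\,x_2^Tw_k)^T,\qquad r_k'=(x_3^Tw_k,\,x_4^Tw_k)^T,$$
$$\bar m_k=\pi_{k,1}x_1+\pi_{k,2}x_2+\pi'_{k,1}x_3+\pi'_{k,2}x_4.$$
Let $I_{k,j}$ be the indicator of $\{j_k=j\}$. Then (1) becomes
$$r_{k+1}=r_k-\eta_kK_k\pi_k,\qquad\pi_{k,j}=\beta\pi_{k-1,j}+(1-\beta)I_{k,j}r_{k,j},\tag{3}$$
together with the same recursion for $(r',\pi')$, using $K_k'$ and $I_{k,j+2}$. Here, with $b_1:=(1,-2)^T$ and $b_2:=(1,-2-\gamma)^T$,
$$K_k=2D_{k,1}b_1b_1^T+2D_{k,2}b_2b_2^T,\qquad K_k'=L^2\begin{pmatrix}8D_{k,1}+2D_{k,2}&8D_{k,1}-2D_{k,2}\\8D_{k,1}-2D_{k,2}&8D_{k,1}+2D_{k,2}\end{pmatrix}.$$

Our first lemma shows that positive rare residuals remain positive.

**Lemma A.1.** *Suppose that $\eta_k\le\alpha_0$ for all $k$ and that $r_1>0$ componentwise. Then, for all $k$, one has componentwise*
$$0\le\pi_k\le2r_k\qquad\text{and}\qquad r_{k+1}\ge\tfrac12(1+\bar\beta)r_k>0.$$

*Proof.* The first inequality holds at $k=1$. Suppose that it holds at $k$. The off-diagonal entries of $K_k$ are negative, and its diagonal entries are at most $26\sqrt\chi$. Hence $r_{k+1}\ge(1-52\sqrt\chi\,\alpha_0)r_k=\frac12(1+\bar\beta)r_k$. It follows that
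$$0\le\pi_{k+1}\le2\beta r_k+(1-\beta)r_{k+1}\le\left(\frac{4\beta}{1+\beta}+1-\beta\right)r_{k+1}\le2r_{k+1}.\qquad∎$$

The next lemma is the main step.

**Lemma A.2.** *The constants $\gamma_0$ and $\lambda_0$ can be chosen so that the following holds. Suppose that $\delta\le\lambda\le\lambda_0$, that $r_1>0$, and that the schedule is as in Theorem 3.1(a). Then, almost surely on the event $\{v(p_k)^2\to1\}$,*
$$\liminf_{k\to\infty}\frac{\log\|r_k\|}{t_k}\ge c\lambda\delta^2.$$

*Proof.* **Step 1: linearizing the scaling.** Define $\nu_k\in\mathbb R^2$ by $\nu_0=0$ and
$$\nu_{k,j}=(1-\delta)\nu_{k-1,j}+\delta(I_{k,j}-\lambda).$$
With $L_1:=2L$ and $L_2:=L$, put
$$\bar V_i:=\delta\epsilon+(1-2\lambda)L_i^2+\lambda\|b_i\|^2\qquad\text{and}\qquad\bar D_i:=\bar V_i^{-1/2}.$$
On the stated event, the recursion for $\tilde v_k$ gives
$$D_{k,i}^{-2}=\bar V_i+\sum_{j=1}^2(b_{i,j}^2-L_i^2)\nu_{k,j}+o(1)\quad\text{as }k\to\infty.$$

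Let $\theta:=\bar D_2/(\bar D_1+\bar D_2)$, so that $\theta\bar D_1=(1-\theta)\bar D_2=:\bar D$. Also let $G:=10(\bar D_1+\bar D_2)$. By (2) and Taylor's theorem,
$$\begin{aligned}\phi_k:=(1-\theta)D_{k,2}-\theta D_{k,1}&=u_k+O(\|\nu_k\|^2)+o(1),\\10(D_{k,1}+D_{k,2})&=G+O(\|\nu_k\|)+o(1),\end{aligned}\tag{4}$$
where
$$u_k:=A_1\nu_{k,1}+A_2\nu_{k,2},\qquad A_j:=\frac{\bar D}2\left(\frac{b_{1,j}^2-L_1^2}{\bar V_1}-\frac{b_{2,j}^2-L_2^2}{\bar V_2}\right).$$
One has $A_j=O(1)$ and $c\le G\le C$. Since $\bar V_1-\bar V_2\ge\frac32L^2-\frac54\ge L^2$, one also has
$$A_1-A_2=\frac{\bar D}2\left(\frac{(2+\gamma)^2-1}{\bar V_2}-\frac3{\bar V_1}\right)\ge c.\tag{5}$$
Finally,
$$u_k=(1-\delta)u_{k-1}+\delta\xi_k,\qquad\xi_k:=\sum_{j=1}^2A_j(I_{k,j}-\lambda),\qquad\mathbb E_k[\xi_k]=0.\tag{6}$$

**Step 2: normalizing the state.** Let $Y_k:=(2+\theta\gamma)r_{k,1}+r_{k,2}>0$, and set
$$\rho_k:=\frac{r_k}{Y_k},\qquad a_k:=b_1^T\rho_k,\qquad h_k:=\frac{b_1^T\pi_k}{Y_k},\qquad q_k:=\frac{\pi_{k,1}+\pi_{k,2}}{Y_k}.$$
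Lemma A.1 gives $\rho_k\in[0,1]^2$, $0\le q_k\le2$, $|h_k|\le2q_k$, and $Y_{k+1}\ge\frac12(1+\bar\beta)Y_k$.

The inner products of $(2+\theta\gamma,1)^T$ with $b_1$ and $b_2$ are $\theta\gamma$ and $-(1-\theta)\gamma$. Also, $b_2^T\pi_k=b_1^T\pi_k-\gamma\pi_{k,2}$. Thus (3) yields
$$Y_{k+1}/Y_k=1+2\eta_k\gamma\,[\phi_kh_k+O(\gamma q_k)]=1+O(\eta_k\gamma q_k).$$
Using this in (3), together with (4), one finds that
$$\log(Y_{k+1}/Y_k)=2\eta_k\gamma\,[u_kh_k+O(\gamma q_k+\|\nu_k\|^2q_k)+o(1)],\tag{7}$$
$$a_{k+1}-a_k=-\eta_k[Gh_k+O(\gamma q_k+\|\nu_k\|q_k)+o(1)],\tag{8}$$
$$h_k=\beta h_{k-1}+(1-\beta)s_k+O(\gamma q_{k-1}),\tag{9}$$
$$q_k\le\frac{2\bar\beta}{1+\bar\beta}q_{k-1}+I_{k,1}+I_{k,2}.\tag{10}$$
Here $s_k:=I_{k,1}\rho_{k,1}-2I_{k,2}\rho_{k,2}$. Direct calculation gives
$$\mathbb E_k[s_k]=\lambda a_k,\qquad\mathbb E_k[\xi_ks_k]=\lambda\left[(A_1-A_2)\rho_{k,1}+(A_2-\lambda A_1-\lambda A_2)a_k\right].\tag{11}$$

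**Step 3: time averages.** Fix a sample path and a subsequence of indices $n$ along which $\log(Y_n)/t_n$ tends to its lower limit. Pass to a further subsequence so that
$$\langle Z_k\rangle:=\lim_n\frac1{t_n}\sum_{k<n}\eta_kZ_k$$
exists for each of the finitely many bounded sequences used below.

The weights are nonincreasing and have infinite sum. Summation by parts therefore shows that $\langle Z_k\rangle$ equals the Cesàro limit of $\{Z_k\}$ whenever that limit exists. In particular, terms that are $o(1)$ have average zero, and $\langle Z_{k+1}\rangle=\langle Z_k\rangle$. By the strong law for bounded martingale differences, one also has $\langle Z_k\rangle=\langle\mathbb E_k[Z_k]\rangle$ almost surely whenever $Z_k$ is determined by $j_1,\dots,j_k$.

The stationary version of $\nu_{k,j}$ has second moment at most $\delta\lambda$. Its fourth moment is at most $3\delta^2\lambda^2+\delta^3\lambda\le4\delta^2\lambda^2$. By (10), $\langle q_k\rangle=O(\lambda)$, and hence $\langle q_k^2\rangle=O(\lambda)$. The ergodic theorem and the Cauchy–Schwarz inequality now give, almost surely,
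$$\langle\|\nu_k\|q_k\rangle=O(\lambda\sqrt\delta)\qquad\text{and}\qquad\langle\|\nu_k\|^2q_k\rangle=O(\delta\lambda^{3/2}).\tag{12}$$

Summing (8) and dividing by $t_n$ gives $\langle h_k\rangle=O(\lambda\sqrt\delta)$, since $\{a_k\}$ is bounded and $\gamma\le\delta$. Averaging (9) and using (11) gives $\langle h_k\rangle=\lambda\langle a_k\rangle+O(\gamma\lambda)$. The definitions imply $(5+2\theta\gamma)\rho_{k,1}=2+a_k$. Consequently,
$$\langle a_k\rangle=O(\sqrt\delta)\qquad\text{and}\qquad\langle\rho_{k,1}\rangle=\tfrac25+O(\sqrt\delta).\tag{13}$$

**Step 4: the correlation that drives growth.** Put
$$X:=\langle u_kh_k\rangle,\qquad Z:=\langle u_{k-1}a_k\rangle,\qquad\mathcal E:=\gamma\lambda+\delta\lambda^{3/2}.$$
By (6),
$$u_ka_{k+1}-u_{k-1}a_k=u_k(a_{k+1}-a_k)-\delta u_{k-1}a_k+\delta\xi_ka_k.$$
Averaging this identity and using (8) and (12), one obtains, with $\eta_\infty:=\lim_k\eta_k$,
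$$\delta Z=-\eta_\infty(GX+O(\mathcal E)).\tag{14}$$
Next, multiply (6) by (9), take conditional expectations, and average. By (11), (13), and $\lambda\delta^{3/2}\le\mathcal E$,
$$(1-(1-\delta)\beta)X=(1-\beta)\lambda\left[(1-\delta)Z+\tfrac25\delta(A_1-A_2)\right]+O(\mathcal E).$$
Substituting (14) and using $\eta_\infty\lambda/\delta\le1$ gives
$$\left[1-(1-\delta)\beta+(1-\beta)(1-\delta)G\frac{\eta_\infty\lambda}\delta\right]X=\tfrac25(1-\beta)(A_1-A_2)\lambda\delta+O(\mathcal E).$$
The bracket lies between $1-\bar\beta$ and $C$. Hence (5) gives $X\ge c\lambda\delta-C\mathcal E$. Finally, by (7) and (12),
$$\liminf_{k\to\infty}\frac{\log Y_k}{t_k}=2\gamma(X+O(\mathcal E))\ge2\gamma\lambda\delta\left(c-C\gamma_0-C\sqrt{\lambda_0}\right).$$
Choose $\gamma_0$ and $\lambda_0$ so that the last factor is at least $c/2$. The conclusion follows because $Y_k\le4\|r_k\|$. ∎

It remains to treat large learning rates. Define the convex cone
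$$\mathcal C:=\{u\in\mathbb R^2:\ 0\le u_1\le14u_2,\ \ 0\le u_2\le14u_1\}.$$

**Lemma A.3.** *If the learning rate is a constant $\alpha\ge\alpha_0$ and $r_1'\in\mathcal C\setminus\{0\}$, then $\liminf_kk^{-1}\log\|r_k'\|\ge1$ almost surely.*

*Proof.* Call a matrix *admissible* if it has the form $\left(\begin{smallmatrix}s&s'\\s'&s\end{smallmatrix}\right)$ with $s\ge3L/\sqrt\chi$ and $s/3\le s'\le s$. By (2), every $K_k'$ is admissible. Let $n_k:=\min_j|r'_{k,j}|$. We show by induction that there is a sign $\sigma$, depending on $k$, such that
$$\sigma r_k'\in\mathcal C,\qquad\|\pi'_{k-1}\|_1\le\tfrac16(1-\beta)n_k,\qquad-\sigma K\pi'_{k-1}\in\mathcal C\ \text{ for all admissible }K.\tag{15}$$
This holds at $k=1$. If $j_k\le2$, then $\pi_k'=\beta\pi'_{k-1}$. In that case, (15) persists with the same sign, and $n_{k+1}\ge n_k$.

Suppose instead that $j_k\ge3$, and let $\varrho\ge n_k$ be the magnitude of the sampled residual. Then $\sigma\pi_k'$ is within $\ell_1$-distance $\frac16(1-\beta)\varrho$ of $(1-\beta)\varrho$ times a coordinate vector. Thus, for every admissible $K$, both entries of $\sigma K\pi_k'$ lie in $(1-\beta)s\varrho\,[\frac16,\frac76]$.

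For $K=K_k'$, the number $B:=\alpha(1-\beta)s$ is at least $168$. The entries of $\sigma r_k'$ lie in $[0,14\varrho]$, so those of $-\sigma r'_{k+1}$ lie in $B\varrho\,[\frac1{12},\frac76]$. Hence $n_{k+1}\ge14\varrho\ge14n_k$. Since $\|\pi_k'\|_1\le\frac76(1-\beta)\varrho$, condition (15) holds at $k+1$ with sign $-\sigma$.

Almost surely, the event $\{j_k\ge3\}$ has frequency at least $\frac12$. The lemma follows because $\frac12\log14>1$. ∎

We can now prove the two theorems.

*Proof of Theorem 3.1.* The eigenvalues of $H$ are those of $\lambda K$ and $(\frac12-\lambda)K'$, where $K$ and $K'$ are the matrices above with $D_{k,1}=D_{k,2}=1$. The matrix $K$ has determinant $4\gamma^2$ and trace in $[20,30]$. The matrix $K'$ has eigenvalues $4L^2$ and $16L^2$. Hence $H\succ0$ and $\kappa=\Theta(1/(\lambda\delta^2))$. All input entries have magnitude in $[1,2L]$, so the problem belongs to $\mathcal P(4,2L)$.

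The inputs are linearly independent, so every choice of $(r_1,r_1')$ comes from some $w_1$. Since $v\equiv1$, Lemmas A.2 and A.3 therefore give (a) and (b) for at least one initial point.

To extend this to almost every initial point, write $w_k=M_kw_1$, where $M_k$ depends only on the samples. The claimed growth bounds hold for $\|M_k\|$. Fix a sample path on which they hold, and let $\psi_k$ be a leading unit right singular vector of $M_k$. For a standard Gaussian vector $w$, one has $\mathbb P[|\psi_k^Tw|<k^{-2}]\le k^{-2}$. By the Borel–Cantelli lemma, almost every $w$ satisfies $\|M_kw\|\ge k^{-2}\|M_k\|$ for all large $k$. The factor $k^{-2}$ affects neither growth rate, and Fubini's theorem completes the proof. ∎

*Proof of Theorem 3.3.* Take the open cone of initial points for which $r_1>0$ and $r_1'$ lies in the interior of $\mathcal C$. If $\alpha\ge\alpha_0$, then Lemma A.3 applies. Suppose that $\alpha<\alpha_0$. On the event $\{w_k\to0\}$, continuity gives $v(p_k)^2\to1$. Lemma A.2, with $\lambda=\delta$, then gives $\|r_k\|\to\infty$ almost surely on this event. The event must therefore have probability zero. ∎

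## B Proof of Theorem 3.2

Constants $c,C$ in this appendix depend only on $(d,\Lambda,\bar\beta)$. We assume that $\alpha,\delta\le(1-\bar\beta)/4$.

We first normalize the scaling. Let $\bar S:=\operatorname{diag}(H_{ii}+\delta\epsilon)^{1/2}$, so that $I\preceq\bar S\preceq CI$. Put
$$e_k:=\bar S^{1/2}(w_k-w_*)\qquad\text{and}\qquad S_k:=\bar S^{-1}\operatorname{diag}(V_k)^{1/2}.$$
Multiply $x_j$, $g_k$, and $\bar m_k$ by $\bar S^{-1/2}$, and replace $H$ by $\bar S^{-1/2}H\bar S^{-1/2}$, keeping the same names. Then $\|x_j\|\le C$ and $\mu:=\lambda_{\min}(H)\ge c/\kappa$. For $k\ge2$, one has
$$S_k(e_{k+1}-e_k)=-\alpha\bar m_k,\qquad g_k=x_{j_k}x_{j_k}^Te_k,\qquad S_k^2=(1-\delta_k)S_{k-1}^2+\delta_kX_k.\tag{16}$$
Here $\delta_k:=\delta/(1-\beta_2^k)$, and $X_k$ is the diagonal matrix whose entries, in the original variables, are $(x_{j_k,i}^2+\delta\epsilon)/(H_{ii}+\delta\epsilon)$. The matrices $X_k$ are independent and identically distributed with mean $I$. Both $X_k$ and $S_k^2$ lie between $c\delta\epsilon I$ and $CI$.

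Fix $k_0\ge2$ such that $|\delta_k-\delta|\le\delta^2$ for all $k\ge k_0$, and consider such a $k$. We drop the index $k$ and use the subscript $+$ for the next iteration. Define
$$S:=S_{k-1},\qquad\Delta:=S-I,\qquad B:=S_+-S,\qquad\tau:=\|\Delta\|,\qquad\Gamma:=1+\|S^{-1}\|.$$
The notation $A\lesssim A'$ means $A\le C\Gamma^nA'$, where $n$ is an absolute exponent that may increase from line to line. It lets us treat small denominators without introducing a dependence on $\epsilon$.

With $t:=\alpha/\delta$ and $R:=(S+tH)^{-1}$, set
$$\nu:=\frac{\alpha\beta}{1-\beta}S^{-1}\bar m_{k-1},\qquad\hat e:=e-\nu,\qquad b:=RS\hat e,\qquad a:=\hat e-b=tRH\hat e.$$
Thus $b$ is a proximal point of the shifted iterate $\hat e$. Our Lyapunov function is based on
$$U:=\hat e^TS\hat e-b^T\Delta b.$$
The choice $t=\alpha/\delta$ makes the leading effects of the changing scaling on these two terms cancel. Finally, write
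$$\rho:=\|H^{1/2}\hat e\|,\qquad m:=\|\bar m_{k-1}\|,\qquad Q:=\rho+m,\qquad\zeta:=(1+t)^{-1/2},$$
and note that $\sqrt\delta\le\zeta\le1$ and $\tau\le C$.

The first lemma collects the one-step estimates.

**Lemma B.1.** *Let $\omega:=B\nu-\alpha g$ and $s:=b_+-b$. Then $S_+(\hat e_+-\hat e)=\omega$, and*
$$\|B\|\lesssim\delta,\qquad\|\mathbb E_kB+\delta\Delta\|\lesssim\delta(\tau^2+\delta),\qquad\|\mathbb E_kB\|\lesssim\delta(\tau+\delta),\tag{17}$$
$$\|\nu\|\lesssim\alpha m,\qquad\delta\|a\|\lesssim\alpha\zeta\rho,\qquad\delta\|a\|^2\lesssim\alpha\rho^2,\tag{18}$$
$$\mathbb E_k\|\omega\|^2+\mathbb E_k\|s\|^2\lesssim\alpha^2Q^2,\qquad\mathbb E_k\|s\|\lesssim\alpha\zeta Q,\tag{19}$$
$$\|\mathbb E_ks+\delta a\|\lesssim(\tau+\sqrt\delta)\alpha\zeta Q.\tag{20}$$

*Proof.* By (16),
$$S_+\hat e_+=S_+e-\frac\alpha{1-\beta}\bar m_k=S_+e-S\nu-\alpha g=S_+\hat e+\omega.$$
Also, $\|S_+^{-1}\|\le2\Gamma$ and $B=\delta_k(X_k-S^2)(S_++S)^{-1}$. Thus $\|B\|\lesssim\delta$, and $B$ differs from $\delta(X_k-S^2)(2S)^{-1}$ by a matrix of norm $\lesssim\delta^2$. The identity $(I-S^2)(2S)^{-1}=-\Delta+\Delta^2(2S)^{-1}$ gives (17).

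Since $\|R\|\le\Gamma$ and $tRHR\preceq R$, one has $\|RH^{1/2}\|\lesssim\min\{1,t^{-1/2}\}\lesssim\zeta$. Hence $\|a\|\lesssim t\zeta\rho$. This gives (18), because $\delta t=\alpha$ and $t\zeta^2\le1$.

Boundedness of the inputs gives a constant $C_0\ge1$ such that
$$\mathbb E_k\|g\|^2\le C\,e^THe\le C_0(\rho^2+\|\nu\|^2).\tag{21}$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_k\|Rg\|\le\sqrt{\operatorname{tr}(RHR)}\,\sqrt{e^THe}\lesssim\zeta Q.$$
The definitions of $b$ and $b_+$ give $(S_++tH)s=\omega+Ba$. Therefore
$$s=(I-R_+B)s^0,\qquad\text{where}\quad s^0:=R(\omega+Ba)=-\alpha Rg+RB(\nu+a).$$
In particular, $\|s-s^0\|\lesssim\delta\|s^0\|$. Since $\|RB(\nu+a)\|\lesssim\alpha\zeta Q$, these bounds yield (19).

Finally, $\alpha RH\hat e=\delta a$ and $\alpha RH=\delta(I-RS)$. Hence
$$\mathbb E_ks^0+\delta a=-\delta(I-RS)\nu+R(\mathbb E_kB)(\nu+a).$$
This vector has norm $\lesssim\delta\alpha m+(\tau+\delta)\alpha\zeta\rho$. Adding $\mathbb E_k\|s-s^0\|\lesssim\delta\alpha\zeta Q$ and using $\delta\le\sqrt\delta\,\zeta$ proves (20). ∎

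The next lemma bounds the expected change in the Lyapunov function.

**Lemma B.2.** *Let $W:=U+\frac{\alpha}{C_0(1-\beta)}m^2$. If $\bar\alpha$ and $\bar\delta$ are sufficiently small, then $\|e\|^2\lesssim W$ and*
$$\mathbb E_k[W_+]\le W\exp\big(\alpha[-c\mu+\Psi(S)]\big),\qquad\Psi(S):=C(\tau^4+\delta^2)\zeta^2+C\Gamma^n\tau^6.$$

*Proof.* Since $Sa=tHb$, one has $\hat e^TS\hat e=b^TSb+2tb^THb+a^TSa\ge b^TSb$. Choose a constant $\bar s\ge1$ with $S\preceq\bar sI$. Then $b^T\Delta b\le(1-1/\bar s)b^TSb$, so $U\ge\hat e^TS\hat e/\bar s$. Together with $\|b\|\lesssim\|\hat e\|$, this gives
$$\|\hat e\|^2+\alpha m^2\lesssim W\lesssim\|\hat e\|^2+\alpha m^2.\tag{22}$$
In particular, $\|e\|^2\lesssim W$.

Expanding the two quadratic forms in $U$ gives the identity
$$U_+-U=2\hat e^T\omega+a^TBa+2b^T(Ba-\Delta s)-2b^TBs+\omega^TS_+^{-1}\omega-s^T\Delta_+s.$$
We bound its conditional expectation using Lemma B.1. For the first term,
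$$\mathbb E_k[2\hat e^T\omega]=-2\alpha\rho^2-2\alpha\hat e^TH\nu+2\hat e^T(\mathbb E_kB)\nu.$$
Here $|\alpha\hat e^TH\nu|\lesssim\alpha^2Q^2$. Since $\delta\le\sqrt\delta\,\zeta$, one also has
$$|\hat e^T(\mathbb E_kB)\nu|\lesssim\delta(\tau+\delta)\alpha m\|\hat e\|\lesssim(\tau^2+\delta)\alpha\zeta Q\|\hat e\|.$$
For the second term, $|a^T(\mathbb E_kB)a|\lesssim(\tau+\delta)\alpha\rho^2$.

The cancellation occurs in the third term:
$$\mathbb E_k[Ba-\Delta s]=(\mathbb E_kB+\delta\Delta)a-\Delta(\mathbb E_ks+\delta a).$$
By (17), (18), and (20), this vector has norm $\lesssim(\tau^2+\delta)\alpha\zeta Q$. For the fourth term, $\mathbb E_k|b^TBs|\lesssim\delta\alpha\zeta Q\|\hat e\|$. The last two terms have expected magnitude $\lesssim\alpha^2Q^2$.

For the momentum term, convexity and (21) give
$$\frac{\mathbb E_k\|\bar m_k\|^2-m^2}{1-\beta}\le-m^2+C_0(\rho^2+\|\nu\|^2).$$
Adding these estimates, one finds for some constant $c_1>0$ that
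$$\mathbb E_k[W_+]-W\le-3c_1\alpha Q^2+C\Gamma^n\alpha\left[\alpha Q^2+(\tau+\delta)\rho^2+(\tau^2+\delta)\zeta Q\|\hat e\|\right].$$
Applying Young's inequality to the last term, and increasing $C$ and $n$, yields
$$\mathbb E_k[W_+]-W\le-2c_1\alpha Q^2+C\Gamma^n\alpha\left[\alpha Q^2+(\tau+\delta)\rho^2+(\tau^4+\delta^2)\zeta^2\|\hat e\|^2\right].\tag{23}$$

Choose positive $\tau_0\le\frac12$, $\bar\alpha$, and $\bar\delta$ such that $C3^n(\bar\alpha+\tau_0+\bar\delta)\le c_1$. Suppose first that $\tau\le\tau_0$. Then $\Gamma\le3$, and (22) gives $Q^2\ge\mu\|\hat e\|^2+m^2\ge c\mu W$. Thus (23) implies
$$\mathbb E_k[W_+]\le W\left(1+\alpha[-c\mu+C(\tau^4+\delta^2)\zeta^2]\right).$$
Now suppose that $\tau>\tau_0$. By (22), the bracket in (23) is $\lesssim W$. Since $\mu\le C$ and $(\tau/\tau_0)^6\ge1$, one obtains
$$\mathbb E_k[W_+]\le W\left(1+\alpha[-c\mu+C\Gamma^n\tau^6]\right).$$
The lemma follows in both cases from $1+x\le e^x$. ∎

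It remains to bound the time average of $\Psi$.

**Lemma B.3.** *If $\bar\delta$ is sufficiently small, then, almost surely,*
$$\lim_{K\to\infty}\frac1K\sum_{k=1}^K\Psi(S_k)\le\frac{C\delta^3}{\alpha+\delta}.$$

*Proof.* Extend $\{X_k\}$ to a two-sided independent sequence, and let
$$S_k^*:=\Big(\delta\sum_{l\ge0}(1-\delta)^lX_{k-l}\Big)^{1/2}.$$
Then $S_k-S_k^*\to0$. Both sequences remain in a compact set of positive definite matrices, on which $\Psi$ is uniformly continuous. By the ergodic theorem, the limit in the lemma equals $\mathbb E[\Psi(S_0^*)]$.

Evaluate $\tau$ and $\Gamma$ at $S_0^*$. The squared weights above sum to at most $\delta$, and $|x-1|\le|x^2-1|$ for $x\ge0$. Hoeffding's inequality therefore gives $\mathbb E[\tau^4]\le C\delta^2$ and $\mathbb E[\tau^{12}]\le C\delta^6$.

To bound $\Gamma$, fix a coordinate $i$ and divide the past into consecutive blocks of length $\lceil1/\delta\rceil$. The average of $(X_k)_{ii}$ over a block is below $\frac12$ with probability at most $e^{-c/\delta}$, independently across blocks. Also, $(1-\delta)^{\lceil1/\delta\rceil}\ge\frac18$. If any of the most recent $l$ blocks has average at least $\frac12$, then $(S_0^*)_{ii}^2\ge\frac128^{-l}$. Hence
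$$\mathbb P\left[(S_0^*)_{ii}^2<\tfrac128^{-l}\right]\le e^{-cl/\delta}\quad\text{for all }l\ge1.$$
For sufficiently small $\bar\delta$, summing over $l$ gives $\mathbb E[\Gamma^{2n}]\le C$. By the Cauchy–Schwarz inequality and $\delta\le\zeta^2$,
$$\mathbb E[\Psi(S_0^*)]\le C\delta^2\zeta^2+C\delta^3\le C\delta^2\zeta^2=\frac{C\delta^3}{\alpha+\delta}.\qquad∎$$

*Proof of Theorem 3.2.* Restore the index $k$. By Lemma B.2, the sequence
$$W_k\exp\Big(-\alpha\sum_{l=k_0}^{k-1}[-c\mu+\Psi(S_{l-1})]\Big),\qquad k\ge k_0,$$
is a nonnegative supermartingale, so it is almost surely bounded. Lemma B.3 and $\mu\ge c/\kappa$ give
$$\limsup_{k\to\infty}\frac1k\log W_k\le\alpha\left(-\frac c\kappa+\frac{C\delta^3}{\alpha+\delta}\right)\quad\text{almost surely}.$$
The right-hand side is at most $-c\alpha/(2\kappa)$ whenever $\kappa\le\frac c{2C}(\alpha+\delta)/\delta^3$.

Finally, $\Gamma\le1+C/\sqrt{\delta\epsilon}$ in every iteration. Hence $\|w_k-w_*\|^2\le\|e_k\|^2$ is at most $W_k$ times a number independent of $k$. This number does not affect the exponential rate, which proves the theorem. ∎
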